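# Source Information and the Zero-Noise Limit of Iterated Brownian Interpolants

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how slowly the noise must vanish for iterated Brownian bridge matching to recover optimal transport. Each iteration replaces an endpoint coupling by the coupling generated by its exact current-state drift, at noise level $\varepsilon_n\downarrow0$. Without noise this is the reflow procedure of rectified flow, which can stop at a nonoptimal coupling. We prove convergence to the Brenier map whenever $\sum_n\varepsilon_n^2=\infty$. The target may be any bounded law, and the source any square-integrable density that is locally bounded below on a convex domain. The criterion is exact: every square-summable schedule fails for a planar Gaussian source and a two-point target. Slower polynomial schedules cover targets with any moment above two. The main estimate bounds the KL distance to the Schrödinger coupling by the source information discarded at a single time. For an $\alpha$-strongly log-concave source and a target of radius $r$, its constant is $3+5r^2/(\alpha\varepsilon^2)$ in every dimension, and this order is optimal. With a disconnected source, every polynomial schedule can fail.

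## 1 Introduction

A Brownian interpolant turns a coupling of two laws into a Markov sampler. The sampler preserves both endpoint laws but changes their pairing, because its drift sees the current state and not the source. The new pairing can be used to train another sampler. At a fixed noise level this loop is iterative Markovian fitting (IMF), whose limit is the Schrödinger bridge (Peluchetti, 2023; Shi et al., 2023). At zero noise it is reflow (Liu et al., 2023).

Reflow never increases the transport cost, but it need not reach the optimum. For example, a small rotation of a planar standard Gaussian is a fixed point. A fixed positive noise level removes such fixed points at the price of an entropic bias.

We ask whether vanishing noise removes both defects, and how fast it may vanish. For bounded targets the answer is

$$
\sum_n\varepsilon_n^2=\infty. \tag{1}
$$

Under (1), the iterates converge to the optimal transport map. The source can be any square-integrable law with a positive continuous density. It need not be log-concave, and the target may be singular. If (1) fails, then convergence fails for a Gaussian source and a two-point target, starting from the independent coupling. Thus the schedule $\varepsilon_n=(n+1)^{-\kappa}$, with $\kappa>0$, is universally valid exactly when $\kappa\le1/2$.

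The proof makes a qualitative criterion quantitative. Z. Han (2026) identifies the entropy lost by Markov projection as information about the source. That paper shows that the loss vanishes exactly for Markov bridge mixtures, and notes that its argument gives no stability when the loss is small. We prove a stability estimate for strongly log-concave sources, with a dimension-free constant of optimal order. It also determines the worst-case iteration complexity of IMF for these sources, up to a logarithm.

### 1.1 Related work

Peluchetti (2023) and Shi et al. (2023) introduce the iteration and prove asymptotic convergence at fixed noise. The entropy decomposition in Lemma B.1 is theirs. Gushchin et al. (2024) give a finite-grid version, and Sokolov and Korotin (2025) prove an exponential rate on finite state spaces.

Gentiloni Silveri et al. (2025) prove exponential convergence on $\mathbb R^d$ for strongly or weakly log-concave marginals. They require a sufficiently long time horizon, which for a Brownian reference means sufficiently large noise. Their theorem allows Langevin references, which we do not treat. Hertrich et al. (2025) show that noiseless rectification can miss optimal transport even when its velocity is constrained to be a gradient.

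**Table 1.** Selected guarantees for exact iterations on $\mathbb R^d$.

| Result | Marginals | Noise | Conclusion |
|---|---|---|---|
| Peluchetti (2023); Shi et al. (2023) | Regularity and entropy conditions | Fixed | Convergence without a rate |
| Gentiloni Silveri et al. (2025) | Both strongly or weakly log-concave | Large | Exponential convergence |
| Corollary 3.3; Theorem 4.1 | Strongly log-concave source; bounded target | Any fixed level | $\widetilde\Theta(1+r^2/(\alpha\varepsilon^2))$ iterations in the worst case |
| Theorems 3.1 and 4.1 | Density locally bounded below on a convex domain; bounded target | Vanishing | Brenier map for all such marginals iff (1) holds |

Cooling criteria are classical for simulated annealing (Hajek, 1988), and Chizat (2024) obtains one for annealed Sinkhorn iterations. Conforti et al. (2023) study a different marginal-preserving dynamics for entropic transport.

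Our tools also have direct antecedents. We use stochastic localization (Eldan, 2013), and Lemma D.1 is the entropy-conservation argument of Chen and Eldan (2022). The Bochner calculation in Lemma C.1 is an entropic relative of second-variation inequalities for Gaussian partitions (Milman and Neeman, 2022; Milman and Xu, 2025). Variations that are affine in a Gram matrix, as in Lemma C.2, appear in recent multi-bubble work (arXiv:2612.13811). B.-X. Han (2026) proves that Brenier maps minimize Gaussian total variation, a zero-noise relative of Proposition C.3. Our contributions are the stability theorem, the cooling criterion, and the matching lower bounds.

## 2 Setting and iterated projection

Let $\mu,\nu$ be laws on $\mathbb R^d$ with finite second moments, and let $(X_0,X_1)\sim\pi$ be a coupling. Write $I(\pi)=I(X_0;X_1)$ for its mutual information. Norms are Euclidean and logarithms are natural. For $\varepsilon>0$ and an independent Brownian motion $W$, the interpolant is

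$$
\mathcal X_t=(1-t)X_0+tX_1+\sqrt{2\varepsilon}\,(W_t-tW_1).
$$

Its current-state and source-conditioned drifts are

$$
b_t=\frac{\mathbb E[X_1\mid\mathcal X_t]-\mathcal X_t}{1-t},\qquad
b_t^{\rm sc}=\frac{\mathbb E[X_1\mid\mathcal X_t,X_0]-\mathcal X_t}{1-t}.
$$

The *source defect* is $\mathfrak D_\varepsilon(\pi)=\int_0^1\mathbb E\|b_t^{\rm sc}-b_t\|^2dt$.

The Markov projection is the diffusion

$$
d\widehat{\mathcal X}_t=b_t(\widehat{\mathcal X}_t)\,dt+\sqrt{2\varepsilon}\,dW_t,\qquad \widehat{\mathcal X}_0\sim\mu,
$$

with the same one-time marginals as $\mathcal X$. Let $\mathcal T_\varepsilon\pi$ be the law of its two endpoints. If $I(\pi)<\infty$, this is again a coupling of $\mu$ and $\nu$ with finite mutual information (Lemma B.1).

A *schedule* is a positive nonincreasing sequence $(\varepsilon_n)$. The iteration is

$$
\pi_{n+1}=\mathcal T_{\varepsilon_n}\pi_n,\qquad I(\pi_0)<\infty. \tag{2}
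$$

The independent initialization $\pi_0=\mu\otimes\nu$ is always allowed. All drifts and diffusions in (2) are exact.

We measure excess transport cost by

$$
\Gamma(\pi)=\tfrac12\left[\mathbb E_\pi\|X_1-X_0\|^2-W_2^2(\mu,\nu)\right].
$$

The Schrödinger coupling $\pi_\varepsilon^\star$ is the minimizer of $\Gamma+2\varepsilon I$. This definition permits singular marginals. When $\mu$ has a density, $\nabla\varphi$ denotes the Brenier map from $\mu$ to $\nu$. A law is *$\alpha$-strongly log-concave* if it has density $e^{-V}$ with $V-\alpha\|x\|^2/2$ convex. The value $V=+\infty$ is allowed.

## 3 Zero-noise guarantees

**Theorem 3.1 (Convergence to optimal transport).** *Suppose $\mu$ has a density and is concentrated on an open convex set $\Omega$. Suppose the density is bounded away from zero on every compact subset of $\Omega$. Let $\varepsilon_n\downarrow0$, and assume one of the following:*

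1. *$\nu$ has bounded support and $\sum_n\varepsilon_n^2=\infty$;*
2. *$\nu$ has a finite moment of order $p>2$, and $\sum_n\varepsilon_n^\beta=\infty$ for some $\beta>2+2/(p-2)$.*

*Then the iterates (2) satisfy*

$$
\Gamma(\pi_n)\longrightarrow0,\qquad
\mathbb E_{\pi_n}\|X_1-\nabla\varphi(X_0)\|^2\longrightarrow0. \tag{3}
$$

The source condition holds for every log-concave density. It also holds for any square-integrable law convolved with an arbitrarily small Gaussian. By Jensen's inequality, (3) implies that the one-step map $x\mapsto x+b_0(x)$ converges to $\nabla\varphi$ in $L^2(\mu)$.

The theorem rests on the following estimate at a fixed noise level.

**Theorem 3.2 (Source information controls the coupling).** *Let $\mu$ be $\alpha$-strongly log-concave, and let $\nu$ be supported in a ball of radius $r>0$. For $\varepsilon>0$ put*

$$
A_\varepsilon=3+\frac{5r^2}{\alpha\varepsilon^2},\qquad t_*=\frac{\varepsilon}{\varepsilon+r^2}.
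$$

*Every coupling with finite mutual information satisfies*

$$
\frac{\mathfrak D_\varepsilon(\pi)}{4\varepsilon}
\le D_{\rm KL}(\pi\|\pi_\varepsilon^\star)
\le A_\varepsilon\, I(X_0;X_1\mid\mathcal X_{t_*})
\le A_\varepsilon\frac{\mathfrak D_\varepsilon(\pi)}{4\varepsilon}. \tag{4}
$$

**Corollary 3.3 (Iteration complexity).** *Under the assumptions of Theorem 3.2,*

$$
D_{\rm KL}(\mathcal T_\varepsilon\pi\|\pi_\varepsilon^\star)
\le(1-A_\varepsilon^{-1})\,D_{\rm KL}(\pi\|\pi_\varepsilon^\star). \tag{5}
$$

*With constant noise and the independent initialization,*

$$
\Gamma(\pi_n)\le r\sqrt{\frac d\alpha}\,e^{-n/A_\varepsilon}
+\varepsilon d\left[2+\log\left(1+\frac{r^2}{2\alpha d\varepsilon^2}\right)\right]. \tag{6}
$$

Thus excess cost $\delta$ is reached in $\widetilde O(1+d^2r^2/(\alpha\delta^2))$ projections.

Only one intermediate time enters the middle bound in (4). Consequently (5) also holds for the Markov chain built from the adjacent transition kernels of $\mathcal X$ on any grid containing $0,t_*,1$. The KL chain rule gives that chain the same entropy decomposition, and its projection loss is at least $I(X_0;X_1\mid\mathcal X_{t_*})$.

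### 3.1 Source localization and the proof

The proof of Theorem 3.2 has three steps.

First, we reveal a noisy observation of the source. This raises its convexity parameter from $\alpha$ to $\alpha+\theta$. We compare each conditioned coupling with the Schrödinger coupling of its own marginals. On average, at least the fraction $\alpha/(\alpha+\theta)$ of the original KL distance survives (Proposition C.3). The marginals change during conditioning, and a curvature bound for the entropic transport value controls the resulting loss.

Second, we take $\alpha+\theta$ of order at least $r^2/\varepsilon^2$. The conditioned endpoints then interact weakly. Two strong data-processing inequalities show that a constant fraction of the remaining KL distance appears as dependence between the endpoints given $\mathcal X_{t_*}$.

Third, revealing an observation of the source can only decrease this conditional mutual information. This returns the estimate to the original coupling.

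For Theorem 3.1, the free energy $\Gamma(\pi_n)+2\varepsilon_nI(\pi_n)$ is nonincreasing. Its decrease at step $n$ is at least $\mathfrak D_{\varepsilon_n}(\pi_n)/2$. Condition (1) therefore forces $\mathfrak D_{\varepsilon_n}(\pi_n)=o(\varepsilon_n^2)$ along a subsequence. We apply (4) after reweighting the source to a log-concave law on a compact convex set. Every limit of the subsequence is then optimal on each such set, and hence globally optimal.

## 4 A matching obstruction for a Gaussian source

Let $\xi,\xi'$ be independent standard normal variables and let $\chi$ be a fair sign. For $R\ge1$, define planar marginals by

$$
\mu_R=\operatorname{Law}\big(\xi,\ R(\xi+\xi')\big),\qquad \nu=\operatorname{Law}(\chi e_1). \tag{7}
$$

Here $r=1$, and the best convexity parameter lies between $1/(3R^2)$ and $1/(2R^2)$. Superscripts in parentheses denote coordinates.

**Theorem 4.1 (Necessity of the square sum).** *Start (2) from the independent coupling of (7). For every schedule and every $n$,*

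$$
\left|\mathbb E_{\pi_n}\big[\chi X_0^{(2)}\big]\right|\le4+19\Big(\sum_{k<n}\varepsilon_k^2\Big)^{1/2}. \tag{8}
$$

*Consequently:*

1. *If $\sum_k\varepsilon_k^2<\infty$ and $R$ is sufficiently large, no subsequence of $(\pi_n)$ converges weakly to the optimal coupling.*
2. *At constant noise $\varepsilon\le1/2$, with $R\ge32$, we have $D_{\rm KL}(\pi_n\|\pi_\varepsilon^\star)\ge1/96$ whenever $n\le(R/(152\varepsilon))^2$.*

The initial KL distance in this example is at most $1/(2\varepsilon)$. Part 2 therefore matches the iteration count from (5) up to a logarithm of $1/\varepsilon$. At $\varepsilon=1/2$ it matches up to a universal constant, so the order of $A_\varepsilon$ cannot be improved.

**Why the pairing changes slowly.** The optimal coupling sets $\chi=\operatorname{sign}\xi$, and the statistic in (8) equals $R\sqrt{2/\pi}$. The two targets differ only in the first coordinate, so projection readily sorts mass along horizontal lines. Moving a label to a different horizontal line requires Brownian motion, acting while that label is still uncertain. Appendix F bounds the total effect of this motion.

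The geometry of the source also matters.

**Proposition 4.2 (A disconnected source).** *Suppose $\varepsilon_n=O(1/\log(n+2))$. Let $\nu$ be uniform on $\{\pm(1,1)\}$, and let $\mu$ be uniform on the two unit discs centered at $\pm Re_1$. For all sufficiently large $R$, the iteration from the independent coupling does not converge to the optimal coupling.*

## 5 Discussion

For bounded targets, the accumulated squared noise decides whether iterated bridge matching finds optimal transport. The same quantity sets the iteration complexity at fixed noise. Theorem 3.2 also bears on paired restoration. Under its assumptions, a drift that ignores the source can be nearly as accurate as one that retains it only when the pairing is close to the Schrödinger coupling.

Our results concern exact projections and do not control accumulated regression or Euler errors. They also do not describe the zero-noise limit of a single projection of a fixed coupling. For unbounded targets, we do not claim that the exponent in Theorem 3.1(2) is optimal.

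## A Notation and proof guide

Put $\tau=2\varepsilon$ and rescale by

$$
X=X_0/\tau,\qquad Y=X_1,\qquad s=\frac{t}{\tau(1-t)}.
$$

Then

$$
Z_s:=\frac{\mathcal X_t}{\tau(1-t)}=X+sY+B_s \tag{9}
$$

for a standard Brownian motion $B$ independent of $(X,Y)$. If $X_0$ is $\alpha$-strongly log-concave, then $X$ is $a$-strongly log-concave with $a=\tau^2\alpha$. We keep the names $\pi$ and $\mu$ for the rescaled laws, but always evaluate $\Gamma$ in the original coordinates. Auxiliary symbols are local to each proof.

We use three standard facts.

**Entropic transport** (Nutz, 2021). For square-integrable marginals, the maximum over couplings

$$
\mathcal W(\mu,\nu)=\max_{\pi'}\{\mathbb E_{\pi'}[X\cdot Y]-I(\pi')\}
$$

has a unique maximizer $\pi^\star$. Its density relative to $\mu\otimes\nu$ is $e^{x\cdot y-\phi(x)-\psi(y)}$, with integrable potentials. Therefore

$$
\mathcal H(\pi):=D_{\rm KL}(\pi\|\pi^\star)=I(\pi)-\mathbb E_\pi[X\cdot Y]+\mathcal W(\mu,\nu). \tag{10}
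$$

In $\mathcal H(\pi)$, the reference $\pi^\star$ always has the marginals of $\pi$. For bounded $Y$, the function $\phi(x)=\log\int e^{x\cdot y-\psi(y)}\nu(dy)$ is finite and convex.

**Entropy of diffusions** (Liptser and Shiryaev, 2001, Chapter 7). Consider two laws of unit-diffusion processes with the same initial law. Suppose each drift is a nonanticipative path functional that is almost surely locally square-integrable under its own law. Their relative entropy is half the expected integral of the squared drift difference, under the first law.

**Log-concavity** (Brascamp and Lieb, 1976). An $a$-strongly log-concave law has covariance at most $a^{-1}I_d$. Its convolution with $N(0,\eta I_d)$ is $a/(1+a\eta)$-strongly log-concave.

If all linear exponential tilts of a law $\lambda$ have covariance at most $\Lambda I_d$, then its log-Laplace transform has Hessian at most $\Lambda I_d$. The variational formula for entropy then gives

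$$
\|\operatorname{mean}(\lambda')-\operatorname{mean}(\lambda)\|^2\le2\Lambda D_{\rm KL}(\lambda'\|\lambda). \tag{11}
$$

Appendix B treats the projection, and Appendix C proves the localization inequality. Appendices D and E prove the positive results. Appendix F proves the lower bounds.

## B Markov projection and exact entropy decomposition

Let $\mathbb P^\pi$ be the path law of (9) on $[0,\infty)$. Set

$$
m_s(z)=\mathbb E[Y\mid Z_s=z],\qquad m_s^{\rm sc}=\mathbb E[Y\mid X,Z_s].
$$

In these coordinates, the Markov projection solves $dZ_s=m_s(Z_s)\,ds+dB_s$.

**Lemma B.1.** *If $I(\pi)<\infty$, this equation has a unique solution law $\mathbb M$ with the one-time marginals of $\mathbb P^\pi$. Under $\mathbb M$, the limit $Y=\lim_{s\to\infty} Z_s/s$ exists and has law $\nu$. Put*

$$
\mathcal D=D_{\rm KL}(\mathbb P^\pi\|\mathbb M),\qquad
\mathcal D'=D_{\rm KL}(\mathbb M\|\mathbb P^{\mathcal T_\varepsilon\pi}).
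$$

*Then, for every $s>0$,*

$$
\mathcal H(\pi)-\mathcal H(\mathcal T_\varepsilon\pi)=\mathcal D+\mathcal D', \tag{12}
$$

$$
\mathcal D=\frac12\int_0^\infty\mathbb E\|m_u^{\rm sc}-m_u\|^2du
=\frac{\mathfrak D_\varepsilon(\pi)}{4\varepsilon}\ge I(X;Y\mid Z_s), \tag{13}
$$

$$
I(\mathcal T_\varepsilon\pi)\le\frac12\mathbb E\|Y\|^2+\frac d2\log\frac{e\,\mathbb E\|Z_1\|^2}{d}. \tag{14}
$$

*Proof.* The process (9) has integrable drift and constant diffusion coefficient. The mimicking theorem (Brunick and Shreve, 2013, Corollary 3.7) therefore gives a weak solution with the same marginals. Any such solution satisfies $\mathbb E\|m_s(Z_s)\|^2\le\mathbb E\|Y\|^2$, so the entropy formula gives uniqueness in law.

The Gaussian formula for $m_s$ shows that it is locally Lipschitz in space, locally uniformly in $s>0$. Pathwise uniqueness after a positive time gives the Markov property at that time.

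In its own filtration, $Z$ has drift $m^{\rm sc}$ under $\mathbb P^\pi$. The likelihood of $(x,y)$ given $Z_s$ contains the factor $e^{-x\cdot y}$, which cancels the interaction in $\pi^\star$. Hence $X$ and $Y$ are conditionally independent given $Z_s$ under $\pi^\star$. The drift of $\mathbb P^{\pi^\star}$ is thus a function $m_s^\star(Z_s)$.

The path determines both endpoints, and the two bridge mixtures have the same conditional law given them. Orthogonality and equality of the marginals give

$$
\begin{aligned}
\mathcal H(\pi)&=\frac12\int\mathbb E\|m^{\rm sc}-m^\star\|^2\\
&=\frac12\int\mathbb E\|m^{\rm sc}-m\|^2+\frac12\int\mathbb E\|m-m^\star\|^2
=\mathcal D+D_{\rm KL}(\mathbb M\|\mathbb P^{\pi^\star}).
\end{aligned}
$$

In particular $\mathbb M\ll\mathbb P^{\pi^\star}$, so $Z_s/s$ converges under $\mathbb M$. The marginals identify its limit law as $\nu$. The chain rule over the endpoints splits the last entropy into $\mathcal H(\mathcal T_\varepsilon\pi)+\mathcal D'$. This proves (12).

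The second equality in (13) is the time change (9). For the inequality, restrict both path laws to $(X,Z_s,Y)$ and use conditional independence under $\mathbb M$.

For (14), the entropy formula on $[0,1]$ gives

$$
\mathbb E\,D_{\rm KL}\big(\mathbb M(Z_1\in\cdot\mid X)\,\|\,N(X,I_d)\big)\le\tfrac12\mathbb E\|Y\|^2.
$$

Changing the reference to $N(0,vI_d)$ adds at most $\frac d2\log v+\mathbb E\|Z_1\|^2/(2v)$. The resulting quantity bounds $I_{\mathbb M}(X;Z_1)$, which is at least $I_{\mathbb M}(X;Y)$. Take $v=\mathbb E\|Z_1\|^2/d$. ∎

## C Entropic curvature and source localization

### C.1 Finitely many targets

Fix probabilities $\nu_1,\dots,\nu_q>0$ for a label $J$, and vectors $\mathbf y=(y_1,\dots,y_q)$. Let $\mathcal W(\mathbf y)$ be the maximum of $\mathbb E[X\cdot y_J]-I(X;J)$ over couplings of $\mu$ with the label law. The Gibbs variational principle gives

$$
\mathcal W(\mathbf y)=\min_{c\perp\mathbf 1}\left\{\int\log\sum_i\nu_ie^{x\cdot y_i-c_i}\,\mu(dx)+\sum_i\nu_ic_i\right\}. \tag{15}
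$$

The optimal kernel is $p_i(x)=\nu_ie^{x\cdot y_i-c_i-\phi(x)}$, where $\phi$ normalizes. Write $\mathbb E^\star$ for expectation under this coupling.

The objective in (15) is coercive on $\mathbf 1^\perp$. Its Hessian in $c$ is

$$
\mathsf L=\int(\operatorname{diag}p-pp^\top)\,d\mu,
$$

which is positive definite on $\mathbf 1^\perp$. For strongly log-concave $\mu$, the minimizer and the value are therefore smooth in $\mathbf y$. For a matrix $\mathbf v$ with rows $v_1,\dots,v_q$, put

$$
\mathcal Q(\mathbf v)=\operatorname{tr}(\mathbf v^\top\mathsf L\mathbf v)=\mathbb E^\star\|v_J-\mathbb E^\star[v_J\mid X]\|^2.
$$

**Lemma C.1 (Curvature).** *Suppose $\mu=e^{-V}$, with $V$ smooth on $\mathbb R^d$ and $\nabla^2V\succeq aI_d$. Then*

$$
D\mathcal W(\mathbf y)[\mathbf v]=\mathbb E^\star[X\cdot v_J],\qquad
D^2\mathcal W(\mathbf y)[\mathbf v,\mathbf v]\le\mathcal Q(\mathbf v)/a.
$$

*Proof.* Differentiating (15) gives the first identity, and also

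$$
D^2\mathcal W[\mathbf v,\mathbf v]=\min_{c'}\mathbb E^\star\operatorname{Var}(X\cdot v_J-c'_J\mid X)=\operatorname{dist}(f,\mathcal A)^2.
$$

Here $f_i(x)=x\cdot v_i$, and $\mathcal A\subset L^2(\pi^\star)$ consists of the functions $A(x)+c_i'$.

For smooth compactly supported $u=(u_i)$, define

$$
\zeta_i=\nabla u_i-\sum_jp_j\nabla u_j,\qquad
(\mathcal Lu)_i=-\frac{\operatorname{div}(\mu p_i\zeta_i)}{\mu p_i}.
$$

Integration by parts gives $\langle h,\mathcal Lu\rangle=\mathcal E(h,u)$ for smooth $h$, where

$$
\mathcal E(h,u)=\mathbb E^\star\operatorname{tr}\operatorname{Cov}(\nabla h_J,\nabla u_J\mid X).
$$

We claim that

$$
\|\mathcal Lu\|^2\ge a\,\mathcal E(u,u). \tag{16}
$$

The integrated Bochner identity for each weight $\mu p_i$ reads

$$
\|\mathcal Lu\|^2=\int\sum_ip_i\left[\operatorname{tr}\big((D\zeta_i)^2\big)+\zeta_i^\top(\nabla^2V+\nabla^2\phi)\zeta_i\right]d\mu. \tag{17}
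$$

Set $\tilde y_i=y_i-\sum_jp_jy_j$. Then $\nabla p_i=p_i\tilde y_i$ and $\nabla^2\phi=\sum_jp_j\tilde y_j\tilde y_j^\top$. Differentiating $\sum_ip_i\zeta_i=0$ gives

$$
\sum_ip_iD\zeta_i=-N,\qquad N=\sum_ip_i\zeta_i\tilde y_i^\top.
$$

The centered matrices $D\zeta_i+N=\nabla^2u_i-\sum_jp_j\nabla^2u_j$ are symmetric. Consequently,

$$
\begin{aligned}
\sum_ip_i\operatorname{tr}\big((D\zeta_i)^2\big)&\ge\operatorname{tr}(N^2)
=\sum_{i,j}p_ip_j(\zeta_i\cdot\tilde y_j)(\zeta_j\cdot\tilde y_i)\\
&\ge-\sum_{i,j}p_ip_j(\zeta_i\cdot\tilde y_j)^2
=-\sum_ip_i\,\zeta_i^\top\nabla^2\phi\,\zeta_i.
\end{aligned}
$$

Substitution into (17) proves (16).

Next we show that $\mathcal A^\perp$ lies in the closure of the range of $\mathcal L$. Let $h\in L^2(\pi^\star)$ be orthogonal to this range, and put $k=(h_i-h_q)_{i<q}$. Testing with $u_q=0$ shows that $k$ is a distributional solution of

$$
\operatorname{div}(\mu\ell\nabla k)=0,\qquad \ell=(p_i\delta_{ij}-p_ip_j)_{i,j<q}.
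$$

The matrix $\ell$ is smooth and positive definite, so elliptic regularity makes $k$ smooth. Testing with $\eta^2k$ for a cutoff $\eta$ gives

$$
\int\eta^2\sum_{j=1}^d(\partial_jk)^\top\ell\,\partial_jk\,d\mu\le4\int\|\nabla\eta\|^2k^\top\ell k\,d\mu.
$$

The function $k^\top\ell k=\operatorname{Var}(h_J\mid X)$ is integrable. Letting $\eta\uparrow1$ with $\|\nabla\eta\|_\infty\to0$ shows that $k$ is constant. Hence $h\in\mathcal A$, as required.

Finally, Cauchy–Schwarz and (16) give

$$
|\langle f,\mathcal Lu\rangle|\le\sqrt{\mathcal E(f,f)/a}\;\|\mathcal Lu\|.
$$

The density statement yields $\operatorname{dist}(f,\mathcal A)^2\le\mathcal E(f,f)/a=\mathcal Q(\mathbf v)/a$. ∎

The form $\mathcal Q$ depends on $\mathbf y$, so Lemma C.1 cannot simply be integrated along a segment. An auxiliary Gaussian removes this difficulty.

**Lemma C.2 (Global bound).** *For every $a$-strongly log-concave $\mu$,*

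$$
\mathcal W(\mathbf y+\mathbf v)\le\mathcal W(\mathbf y)+\mathbb E^\star[X\cdot v_J]+\frac{\mathcal Q(\mathbf v)}{2a}, \tag{18}
$$

*where $\mathbb E^\star$ and $\mathcal Q$ are evaluated at $\mathbf y$.*

*Proof.* First assume that $V$ is smooth. Adjoin an independent $\widehat X\sim N(0,a^{-1}I_d)$ to the source. For $0\le\lambda\le1$, let $w(\lambda)$ be the value (15) in $\mathbb R^{2d}$ for the vectors

$$
(y_i+\lambda v_i,\ g(\lambda)v_i),\qquad g(\lambda)=\sqrt{\lambda(1-\lambda)}.
$$

Then $w$ is continuous, $w(0)=\mathcal W(\mathbf y)$, and $w(1)=\mathcal W(\mathbf y+\mathbf v)$.

Let $Q_\lambda=\mathbb E^\star_\lambda\|v_J-\mathbb E^\star_\lambda[v_J\mid X,\widehat X]\|^2$. Gaussian integration by parts gives $\mathbb E^\star_\lambda[\widehat X\cdot v_J]=gQ_\lambda/a$. For $0<\lambda<1$, Lemma C.1 yields

$$
w'(\lambda)=\mathbb E^\star_\lambda[X\cdot v_J]+\frac{1-2\lambda}{2a}Q_\lambda,\qquad
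w''(\lambda)\le\frac{1+g'^2+gg''}{a}Q_\lambda=0.
$$

The last equality uses $(g^2/2)''=-1$. Therefore $w(1)\le w(0)+w'(0+)$, which is (18).

For general $\mu$, apply this result to $\mu*N(0,\eta I_d)$ and let $\eta\downarrow0$. The strictly convex objectives in (15) converge locally uniformly, so their minimizers converge. Every term of (18) then converges. ∎

Let $\pi$ be any coupling with the prescribed marginals, and suppose the $y_i$ are distinct. Let $\boldsymbol\delta$ be the matrix with rows

$$
\delta_i=\mathbb E_\pi[X\mathbf 1_{J=i}]-\mathbb E^\star[X\mathbf 1_{J=i}].
$$

These rows sum to zero. Using $\pi$ as a competitor on the left of (18) gives $\sum_i\delta_i\cdot v_i\le\mathcal H(\pi)+\mathcal Q(\mathbf v)/(2a)$. Choose $\mathbf v=a\mathsf L^{-1}\boldsymbol\delta$, with the inverse taken on $\mathbf 1^\perp$. We obtain

$$
\operatorname{tr}(\boldsymbol\delta^\top\mathsf L^{-1}\boldsymbol\delta)\le\frac2a\mathcal H(\pi). \tag{19}
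$$

### C.2 Conditioning on a noisy source

**Proposition C.3 (Localization).** *Let $X$ be $a$-strongly log-concave, let $Y$ be bounded, and suppose $I(\pi)<\infty$. Let $O_\theta=\theta X+\widetilde B_\theta$, where $\widetilde B$ is an independent Brownian motion. For all $\theta\ge0$,*

$$
\mathbb E\,\mathcal H\big(\pi(\cdot\mid O_\theta)\big)\ge\frac{a}{a+\theta}\,\mathcal H(\pi). \tag{20}
$$

*Proof.* First suppose $Y$ takes finitely many values $y_i$. Define

$$
p_i^c(x)=\frac{e^{x\cdot y_i-c_i}}{\sum_je^{x\cdot y_j-c_j}},\qquad
k(x,c)=D_{\rm KL}\big(\pi(\cdot\mid x)\,\|\,p^c(x)\big).
$$

By (10) and (15), $\mathcal H(\pi)=\min_c\int k(x,c)\,\mu(dx)$.

Conditioning on $O_\theta=o$ leaves the kernel $\pi(\cdot\mid x)$ unchanged. It replaces $\mu$ by the $(a+\theta)$-strongly log-concave law

$$
\frac{e^{o\cdot x-\theta\|x\|^2/2}\mu(dx)}{\mathcal Z(\theta,o)}.
$$

The normalizer $\mathcal Z(\theta,\cdot)$ is the density of $O_\theta$ relative to $\widetilde B_\theta$. Put

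$$
\Phi(\theta,o,c)=\int k(x,c)e^{o\cdot x-\theta\|x\|^2/2}\mu(dx),\qquad U(\theta,o)=\min_{c\perp\mathbf 1}\Phi(\theta,o,c).
$$

Then $U=\mathcal Z\,\mathcal H(\pi(\cdot\mid O_\theta=o))$. Hence the left side of (20) equals $\mathbb E\,U(\theta,\widetilde B_\theta)$.

The function $k$ grows at most linearly in $x$, and its derivatives in $c$ are bounded. Thus $\Phi$ is smooth for $\theta>-a$ and satisfies $(\partial_\theta+\frac12\Delta_o)\Phi=0$.

We have $\partial_{c_i}k=\pi(i\mid x)-p_i^c(x)$. At the minimizer, it follows that $\Phi_{cc}=\mathcal Z\mathsf L$ and $\Phi_{co}=\mathcal Z\boldsymbol\delta$, with both matrices computed for the conditioned coupling. Implicit differentiation and (19) give

$$
\left(\partial_\theta+\tfrac12\Delta_o\right)U
=-\frac{\mathcal Z}{2}\operatorname{tr}(\boldsymbol\delta^\top\mathsf L^{-1}\boldsymbol\delta)
\ge-\frac{U}{a+\theta}.
$$

By Itô's formula, $(a+\theta)U(\theta,\widetilde B_\theta)$ is a nonnegative local submartingale. Moreover, $U(\theta,\widetilde B_\theta)$ is dominated by the martingale $\Phi(\theta,\widetilde B_\theta,0)$. The stopped values are therefore uniformly integrable on bounded intervals. Taking expectations proves (20).

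For the general case, we use

$$
|\mathcal W(\mu,\nu)-\mathcal W(\mu,\nu')|\le\|X\|_{L^2}W_2(\nu,\nu'). \tag{21}
$$

To see this, attach $Y'$ to an optimizer $(X,Y)$ through an optimal transport kernel from $\nu$ to $\nu'$. Mutual information does not increase, and Cauchy–Schwarz controls the change in $\mathbb E[X\cdot Y]$.

Now quantize $Y$ on nested finite partitions whose diameters tend to zero. The mutual informations with $X$ increase to their unquantized values, with and without conditioning on $O_\theta$. The other terms in (10) converge by (21), with an integrable bound in the conditioned case. Thus (20) passes to the limit. ∎

## D Proof of the stability theorem

Let $K_u$ be the Gaussian channel $v\mapsto uv+B_u$.

**Lemma D.1 (Gaussian data processing).** *Suppose that, for every $o$ and $w\ge0$, the law proportional to $e^{o\cdot v-w\|v\|^2/2}\lambda(dv)$ has covariance at most $\Lambda(w)I_d$, where $\Lambda$ is continuous. Then*

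$$
D_{\rm KL}(\lambda'K_u\|\lambda K_u)\le\left(1-e^{-\int_0^u\Lambda(w)dw}\right)D_{\rm KL}(\lambda'\|\lambda).
$$

*Proof.* Assume that $H=D_{\rm KL}(\lambda'\|\lambda)$ is finite, and denote the left side by $h(u)$. Let $\lambda_w',\lambda_w$ be the two posteriors at time $w$. The latest observation is sufficient for the observed path, so the entropy formula gives

$$
h(u)=\frac12\int_0^u\mathbb E_{\lambda'}\|\operatorname{mean}(\lambda_w')-\operatorname{mean}(\lambda_w)\|^2dw.
$$

The chain rule gives $\mathbb E_{\lambda'}D_{\rm KL}(\lambda_w'\|\lambda_w)=H-h(w)$. By (11), $h'\le\Lambda(H-h)$ almost everywhere. Integrating proves the claim. ∎

**Lemma D.2 (Weak interaction).** *If $X$ is $a$-strongly log-concave, $Y$ lies in a ball of radius $r$, and $I(\pi)<\infty$, then*

$$
I(X;Y\mid Z_s)\ge\left(e^{-sr^2}-\frac1{1+as}\right)\mathcal H(\pi).
$$

*Proof.* For a list $S$ of variables, let $h_S$ be the relative entropy between its laws under $\mathbb P^\pi$ and $\mathbb P^{\pi^\star}$. Write $Z=Z_s$. Under $\pi^\star$ the endpoints are independent given $Z$, so the chain rule gives

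$$
\mathcal H(\pi)=h_{XYZ}=I(X;Y\mid Z)+h_{XZ}+h_{YZ}-h_Z. \tag{22}
$$

Both couplings have the same endpoint marginals. Given $X$, observing $Z$ is observing $Y$ through $K_s$. Every law on the target ball has covariance at most $r^2I_d$. Lemma D.1 gives $h_{XZ}\le(1-e^{-sr^2})\mathcal H(\pi)$.

Given $Y$, observing $Z$ is observing $X$ through $K_{1/s}$. The law $\pi^\star(dx\mid y)$ is proportional to $e^{x\cdot y-\phi(x)}\mu(dx)$ and is $a$-strongly log-concave. Lemma D.1 with $\Lambda(w)=1/(a+w)$ gives $h_{YZ}\le\mathcal H(\pi)/(1+as)$.

Insert both bounds into (22) and use $h_Z\ge0$. ∎

**Proof of Theorem 3.2.** Take $s=1/(2r^2)$, which corresponds to $t=t_*$. Choose $\theta\ge0$ with $a+\theta=\max\{a,8r^2\}$. The observation $O_\theta$ depends only on $X$ and independent noise. Hence

$$
I(X;Y\mid Z_s)=I(X,O_\theta;Y\mid Z_s)\ge I(X;Y\mid Z_s,O_\theta).
$$

Apply Lemma D.2 to each conditioned coupling. Its coefficient is at least $e^{-1/2}-1/5>2/5$. Proposition C.3 now gives

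$$
\mathcal H(\pi)\le\frac52\max\left\{1,\frac{8r^2}{a}\right\}I(X;Y\mid Z_s).
$$

Since $a=4\alpha\varepsilon^2$, the constant is at most $A_\varepsilon$. The two outer inequalities in (4) follow from (12) and (13). ∎

## E Proof of the zero-noise theorem

### E.1 Free energy and entropic bias

Let $M_i=\mathbb E\|X_i\|^2$. By (10),

$$
\tau\mathcal H(\pi)=\Gamma(\pi)+\tau I(\pi)-\omega(\tau),\qquad \omega(\tau)=\min_{\pi'}\{\Gamma(\pi')+\tau I(\pi')\}. \tag{23}
$$

We claim that

$$
0\le\omega(\tau)\le\tau d\left[1+\frac12\log\left(1+\frac{2M_0M_1}{\tau^2d^2}\right)\right]. \tag{24}
$$

Assume $M_1>0$, since otherwise $\omega=0$. Start from an optimal coupling. Resample $X_0$ from its posterior given $X_0+\eta G$, where $G$ is an independent standard Gaussian. The source law is unchanged, and its mean squared movement is at most $2d\eta^2$. The new coupling therefore has

$$
\Gamma\le\eta\sqrt{2dM_1},\qquad I\le\frac d2\log\left(1+\frac{M_0}{d\eta^2}\right).
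$$

Taking $\eta^2=\tau^2d/(2M_1)$ proves (24).

Let $\mathcal D_n,\mathcal D_n'$ be the quantities of Lemma B.1 at step $n$. Put $\tau_n=2\varepsilon_n$ and $F_n=\Gamma(\pi_n)+\tau_nI(\pi_n)$. Equations (12) and (23), together with $\tau_{n+1}\le\tau_n$, give

$$
F_{n+1}\le F_n-\tau_n(\mathcal D_n+\mathcal D_n'),\qquad
\sum_n\tau_n(\mathcal D_n+\mathcal D_n')\le F_0. \tag{25}
$$

**Proof of Corollary 3.3.** Equations (4), (12), and (13) give (5). By (23), it follows that $\Gamma(\pi_n)\le e^{-n/A_\varepsilon}F_0+\omega(\tau)$.

Translating either endpoint changes neither $\Gamma$ nor $I$. We may therefore bound $F_0$ and $\omega$ with $M_0\le d/\alpha$, $M_1\le r^2$, and $\mathbb EX_0=0$. Then $F_0\le r\sqrt{d/\alpha}$, and (24) gives (6). ∎

### E.2 Reweighting and truncation

Suppose $\pi^w=w(x_0)\pi$ is a probability law with $0\le w\le C$. Reweighting leaves the conditional law of $Y$ given $(X,Z_s)$ unchanged. We have

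$$
I(X;Y\mid Z_s)=\min_Q\mathbb E\,D_{\rm KL}\big(\operatorname{Law}(Y\mid X,Z_s)\,\|\,Q(\cdot\mid Z_s)\big),
$$

where $Q$ ranges over probability kernels. Hence

$$
I_{\pi^w}(X;Y\mid Z_s)\le C\,I_\pi(X;Y\mid Z_s). \tag{26}
$$

The same argument gives $I(\pi^w)\le CI(\pi)$.

Next let $E=\{\|Y\|\le r\}$, $Y^r=Y\mathbf 1_E$, and $Z_s^r=X+sY^r+B_s$. Write $h_2$ for binary entropy. Revealing $\mathbf 1_E$ costs at most $h_2(\mathbb P(E^c))$, and $Y^r$ is constant on $E^c$. Therefore

$$
\begin{aligned}
I(X;Y^r\mid Z_s^r)&\le h_2(\mathbb P(E^c))+\mathbb P(E)\,I(X;Y\mid Z_s,E)\\
&\le h_2(\mathbb P(E^c))+I(X;Y\mid Z_s).
\end{aligned} \tag{27}
$$

The last step uses the chain rule and the fact that $\mathbf 1_E$ is a function of $Y$.

### E.3 Identification of the limit

**Proof of Theorem 3.1.** In the bounded case set $\beta=2$. By (25) and $\sum_n\tau_n^\beta=\infty$, there is a subsequence along which

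$$
\mathcal D_n=o(\tau_n^{\beta-1}). \tag{28}
$$

The set of couplings is weakly compact. We may assume that $\pi_n$ converges to some $\pi_\infty$ along this subsequence.

Fix a compact convex set $K\subset\Omega$ with nonempty interior. Let $\mu_K$ be the standard Gaussian conditioned on $K$, which is $1$-strongly log-concave. The density $w=d\mu_K/d\mu$ is bounded by a constant $C$ and is positive almost everywhere on $K$.

In the bounded case, let $r_n$ be a fixed bound for $\|X_1\|$. Otherwise let $r_n=\tau_n^{-(\beta-2)/2}$. Let $\bar\pi_n$ be the law of $(X_0,X_1\mathbf 1_{\|X_1\|\le r_n})$ under $w\pi_n$. Let $q_n$ be the probability of $\{\|X_1\|>r_n\}$ under $w\pi_n$.

Apply Theorem 3.2 to $\bar\pi_n$, and use (13), (23), (26), and (27). This gives

$$
\Gamma(\bar\pi_n)\le\left(3\tau_n+\frac{20r_n^2}{\tau_n}\right)\big(C\mathcal D_n+h_2(q_n)\big)+o(1).
$$

The last term comes from (24), since the second moments are uniformly bounded. The prefactor is $O(\tau_n^{1-\beta})$, so (28) removes the term containing $\mathcal D_n$.

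In the bounded case $q_n=0$. Otherwise $q_n=O(\tau_n^{p(\beta-2)/2})$, and the assumption on $\beta$ says exactly that $p(\beta-2)/2>\beta-1$. In both cases $\Gamma(\bar\pi_n)\to0$.

The first marginal of $\pi_n$ is fixed. Approximating $w$ in $L^1(\mu)$ by bounded continuous functions shows that $w\pi_n$ converges weakly to $w\pi_\infty$. The same holds for $\bar\pi_n$. Squared norms are uniformly integrable, so this convergence also holds in $W_2$. Since $\Gamma$ is $W_2$-continuous, $w\pi_\infty$ is an optimal coupling of its marginals.

For quadratic cost and finite second moments, a coupling is optimal exactly when it is concentrated on a cyclically monotone set (Villani, 2009, Theorem 5.10). The measure $w\pi_\infty$ is equivalent to the restriction of $\pi_\infty$ to $K\times\mathbb R^d$. That restriction therefore has cyclically monotone support. Exhaust $\Omega$ by an increasing sequence of such sets $K$. The union of these supports is cyclically monotone, so $\pi_\infty$ is optimal.

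It remains to pass to the full sequence. By (14), $I(\pi_{n+1})=O(\log(1/\tau_n))$ as $n\to\infty$. Thus $\tau_{n+1}I(\pi_{n+1})\to0$. It follows that $F_n\to0$ along our subsequence. Monotonicity of $F_n$ gives $\Gamma(\pi_n)\le F_n\to0$ along the full sequence.

By Brenier's theorem the optimal coupling is unique, so $\pi_n$ converges to $(\mathrm{id},\nabla\varphi)_\#\mu$ in $W_2$. Approximating $\nabla\varphi$ in $L^2(\mu)$ by bounded continuous maps proves (3). ∎

## F Proofs of the lower bounds

In Sections F.1–F.3 the marginals are (7), so $Z_s=X+s\chi e_1+B_s$. We identify $m_s$ and $m_s^{\rm sc}$ with their first coordinates. Write $H(\pi)$ for the conditional Shannon entropy of $\chi$ given $X$.

### F.1 Label uncertainty forces source-information loss

**Lemma F.1.** *Every coupling of (7) satisfies $H(\pi)\le10\tau+\mathcal D$.*

*Proof.* Write $H=H(\pi)$. The path determines $\chi$, so the entropy formula gives $2H=\int_0^\infty\mathbb E(\chi-m_s^{\rm sc})^2ds$. By orthogonality,

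$$
2(H+\mathcal D)=\int_0^\infty\mathbb E(\chi-m_s)^2ds. \tag{29}
$$

Let $\mu_\pm$ and $\rho_\pm$ be the subprobability densities of $X$ and $Z_s$ on $\{\chi=\pm1\}$. Put $f=\min(\mu_+,\mu_-)$. Gaussian convolution increases overlap, so

$$
\mathbb E(\chi-m_s)^2=\int\frac{4\rho_+\rho_-}{\rho_++\rho_-}
\ge2\int\min(\rho_+,\rho_-)
\ge2\int\min\{f(x-se_1),f(x+se_1)\}\,dx.
$$

On each horizontal line, divide $f$ by the density of $X^{(2)}$ and call the result $\bar f$. Let $\ell(u)$ be the length of $\{\bar f>u\}$ on that line. The layer-cake formula gives

$$
\int_0^\infty\!\!\int\min\{\bar f(x-s),\bar f(x+s)\}\,dx\,ds=\frac14\int_0^\infty\ell(u)^2du.
$$

Averaging over $X^{(2)}$ and using (29), we obtain $\mathbb E\int\ell^2\le4(H+\mathcal D)$.

Given $X^{(2)}$, the coordinate $X^{(1)}$ is Gaussian with variance $1/(2\tau^2)$. Its density is at most $\tau$. Since $h_2(p)\le p\log(e/p)$,

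$$
H\le\mathbb E\int\bar f\log\frac{e\tau}{\bar f}
=\mathbb E\int_0^\tau\ell(u)\log\frac\tau u\,du
\le\left(2\tau\,\mathbb E\int\ell^2\right)^{1/2}.
$$

Thus $H^2\le8\tau(H+\mathcal D)$. It follows that $H\le8\tau+\sqrt{8\tau\mathcal D}\le10\tau+\mathcal D$. ∎

### F.2 Transverse motion in one projection

**Lemma F.2.** *For $\pi'=\mathcal T_\varepsilon\pi$,*

$$
\left|\mathbb E_{\pi'}[\chi X^{(2)}]-\mathbb E_\pi[\chi X^{(2)}]\right|^2\le8\mathcal D'\big(H(\pi')+\mathcal D'\big).
$$

*Proof.* Under $\mathbb M$, let $g_s$ be the conditional mean of $\chi$ given the path up to time $s$. Write its martingale representation as $dg_s=v_s\cdot dB_s$. Conditioning on $\chi$ adds the drift

$$
\frac{\chi v_s}{1+\chi g_s}=\frac{(\chi-g_s)v_s}{1-g_s^2}.
$$

If $g_s^2=1$, then $v$ vanishes from that time on, and we read such quotients as zero. The entropy formula for the information that the path carries about $\chi$, given $X$, yields

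$$
2H(\pi')=\int_0^\infty\mathbb E\frac{\|v_s\|^2}{1-g_s^2}\,ds.
$$

Under $\mathbb P^{\pi'}$, the drift given $(X,\chi)$ is $\chi e_1$. The difference of the two conditioned drifts is

$$
(m_s-g_s)e_1+(\chi-g_s)\left(\frac{v_s}{1-g_s^2}-e_1\right).
$$

These two terms are orthogonal in $L^2(\mathbb M)$. Hence

$$
2\mathcal D'\ge\int_0^\infty\mathbb E\frac{\|v_s-(1-g_s^2)e_1\|^2}{1-g_s^2}\,ds. \tag{30}
$$

Combining (30) with the formula for $H(\pi')$ gives $\int\mathbb E(1-g_s^2)\,ds\le4(H(\pi')+\mathcal D')$.

The second coordinate has no drift under $\mathbb M$. By (30) and Cauchy–Schwarz, for every $S$,

$$
\left|\mathbb E_{\mathbb M}\big[\chi(Z_S^{(2)}-X^{(2)})\big]\right|^2
=\left|\int_0^S\mathbb E\,v_s^{(2)}ds\right|^2\le8\mathcal D'\big(H(\pi')+\mathcal D'\big).
$$

The corresponding expectation under $\mathbb P^\pi$ is zero. It remains to show that the two expectations of $\chi Z_S^{(2)}$ differ by $o(1)$ as $S\to\infty$.

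Under both laws, $Z^{(1)}$ has the same marginals and a drift bounded by one. If it vanishes in $[k,k+1]$, then either $|Z_k^{(1)}|\le k/2$, or its driving noise moves by at least $k/2-1$ on that interval. This has probability $O(e^{-ck})$ under either law, with constants depending on $\tau$.

Thus $\chi=\operatorname{sign}Z_S^{(1)}$ except with exponentially small probability. Since $\|Z_S^{(2)}\|_{L^2}=O(\sqrt S)$, replacing $\chi$ by this sign changes each expectation by $o(1)$. After the replacement, the two expectations agree. ∎

### F.3 Summation over the schedule

**Proof of Theorem 4.1.** The independent coupling has $F_0=\mathbb E|\xi|\le1$. By (25), $\sum_k\tau_k(\mathcal D_k+\mathcal D_k')\le1$. Write $H_k=H(\pi_k)\le\log2$. Monotonicity of the schedule and Lemma F.1 give

$$
\sum_{k<n}\tau_kH_{k+1}\le\tau_0\log2+\sum_{k<n}\tau_kH_k
\le\tau_0\log2+\sum_{k<n}\big(10\tau_k^2+\tau_k\mathcal D_k\big).
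$$

In the original coordinates, the increment in Lemma F.2 is multiplied by $\tau_k$. The statistic starts at zero. For $n\ge1$, Cauchy–Schwarz therefore yields

$$
\begin{aligned}
\left|\mathbb E_{\pi_n}[\chi X_0^{(2)}]\right|^2
&\le8\Big(\sum_{k<n}\tau_k\mathcal D_k'\Big)\Big(\sum_{k<n}\tau_k(H_{k+1}+\mathcal D_k')\Big)\\
&\le8\Big(1+\tau_0\log2+10\sum_{k<n}\tau_k^2\Big)
\le16+352\sum_{k<n}\varepsilon_k^2.
\end{aligned}
$$

This proves (8).

Under the optimal coupling the statistic equals $R\sqrt{2/\pi}$. It is weakly continuous on couplings with fixed marginals, so part 1 follows.

Under $\pi_\varepsilon^\star$ we have $\mathbb E[\chi\mid X_0]=\tanh(\xi/\tau)$. For $\tau\le1$, the statistic is at least

$$
R\,\mathbb E[\xi\tanh\xi]=R\,\mathbb E\operatorname{sech}^2\xi\ge R\,\mathbb Ee^{-\xi^2}=R/\sqrt3>R/2.
$$

Under the conditions of part 2, the right side of (8) is at most $R/4$. Each law $\pi_\varepsilon^\star(dx_0\mid\chi)$ is $1/(3R^2)$-strongly log-concave. Applying (11) conditionally on $\chi$ gives

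$$
D_{\rm KL}(\pi_n\|\pi_\varepsilon^\star)\ge\frac{(R/4)^2}{6R^2}=\frac1{96}.
$$

This proves part 2. ∎

### F.4 The disconnected source

**Proof of Proposition 4.2.** Write $X_1=\chi(1,1)$ and $\sigma=\operatorname{sign}X_0^{(1)}$. For large $R$, the optimal coupling has $\sigma\chi=1$. The independent coupling has $\mathbb E[\sigma\chi]=0$.

At a given step, consider $V_u=\tau Z_{u/\tau}$. Under the bridge mixture it has the form $X_0+uX_1+\sqrt\tau B_u$. Under both that law and its projection, it has the same marginals and each coordinate has drift bounded by one.

Put $u_0=\lfloor R/2\rfloor$. Let $E$ be the event that $V^{(1)}$ vanishes on $[0,u_0]$ or that $V^{(2)}$ vanishes on $[u_0,\infty)$. Apply the unit-interval argument of Lemma F.2, with threshold $R/4$ for the first coordinate and $k/2$ for the second. Gaussian tail bounds give, under either law,

$$
\Pr(E)\le p_R(\tau):=CRe^{-cR/\tau}+C\sum_{k\ge u_0}e^{-ck/\tau},
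$$

where $c,C>0$ are universal and $R$ is large.

Outside $E$, we have $\sigma\chi=\operatorname{sign}(V_{u_0}^{(1)}V_{u_0}^{(2)})$. The right side has the same expectation under both laws. Step $n$ therefore changes $\mathbb E[\sigma\chi]$ by at most $4p_R(\tau_n)$.

If $\tau_n\le C'/\log(n+2)$, then $e^{-ck/\tau_n}\le(n+2)^{-ck/C'}$. Hence $\sum_np_R(\tau_n)\to0$ as $R\to\infty$. For large $R$, every iterate satisfies $\mathbb E_{\pi_n}[\sigma\chi]\le1/2$, which rules out convergence to the optimal coupling. ∎
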